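# RUMs with Thresholds: The Size of a Falmagne Theorem for Just Noticeable Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Falmagne's theorem, a table of choice probabilities comes from a random utility model (RUM) exactly when it satisfies a system of linear inequalities about as large as the table itself. We ask what becomes of this theorem when users cannot perceive small differences in utility, and so report ties.

For each of the user models of Chierichetti, Kumar, Re, and Tomkins, we determine the size of the smallest linear or semidefinite program that describes its choice probabilities, up to a constant factor in the exponent. On $n$ items, the size is $2^{\Theta(n)}$ for RUMs-with-Ties and $(\log n)^{\Theta(n)}$ for users who follow Luce's threshold rule. For users who also draw inferences from the slate in front of them, it is $(\log n)^{\Theta(n)}$ on slates of at most three items, and $n^{\Theta(n)}$ once slates of four are allowed. The bounds are unconditional and persist under inverse-polynomial error. Thus no characterization of Luce's model by such programs has size polynomial in the table. The case of pairs shows that the semiorder polytope has extension complexity $2^{\Theta(n\log\log n)}$. This settles the case left open by Davis-Stober, Doignon, Fiorini, Glineur, and Regenwetter, improving both their upper and their lower bound.

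**Keywords:** random utility models, ties, semiorders, extended formulations

## 1 Introduction

A user who is shown two nearly equivalent options will often decline to name a winner. Luce [15] explained this with a *just noticeable difference* (JND): one item beats another only if its utility is higher by more than a threshold $\delta$. A platform, however, sees only the aggregate behavior of many users with different utilities. To test the JND explanation, or to fit it to data, the platform needs to know which aggregate behaviors such users can produce.

Without ties, the answer is classical. Falmagne [9] proved that the choice probabilities of RUMs on $n$ items are characterized by the $n2^{n-1}$ inequalities of Block and Marschak [2]. So a RUM can be tested and fitted by a linear program (LP) about as large as the full table of choice probabilities, even though there are $n!$ types of users. In this paper, we determine how large such a program must be in the presence of ties.

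**Three ways to tie.** Chierichetti, Kumar, Re, and Tomkins [4] distinguish preferences that a user observes from those that she infers. A *System 1* user selects an item only if it noticeably beats every other item of the slate. A *System 2* user also reasons about the slate: if $a$ noticeably beats $c$ and $b$ does not, she concludes that $a$ is better than $b$. If this reasoning is applied once to the whole universe of items, it yields a bucket order, and a distribution over bucket orders is a *RUM-with-Ties*. In [4], a RUM-with-Ties is fitted by an LP with one variable per bucket order, and reducing the size of this LP is left as a problem.

**How large must a description be?** We allow linear and semidefinite programs (SDPs) with arbitrary auxiliary variables. We also allow an additive error $\epsilon$ in every probability. (Section 3 has the definitions.)

**Theorem 1.** *Fix $\gamma>0$. For all large $n$, all $2\le k\le n$, and all $0\le\epsilon\le n^{-\gamma}$, the smallest LP and the smallest SDP that $\epsilon$-describe the choice probabilities on slates of at most $k$ items have the following sizes. The implied constants depend only on $\gamma$.*

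| model | $k=2,3$ | $4\le k\le n$ |
|---|---|---|
| RUMs-with-Ties | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| System 1 | $(\log n)^{\Theta(n)}$ | $(\log n)^{\Theta(n)}$ |
| System 2 | $(\log n)^{\Theta(n)}$ | $n^{\Theta(n)}$ |

The full table has $N=\Theta(n2^n)$ entries. In these terms the three sizes are $N^{\Theta(1)}$, $N^{\Theta(\log\log\log N)}$, and $N^{\Theta(\log\log N)}$. Hence RUMs-with-Ties have a polynomial-size characterization and the other two models do not. For System 2, listing all user types is optimal up to the constant in the exponent. The lower bounds concern the size of programs, and make no claim about the running time of arbitrary algorithms.

**Why a logarithm?** The middle row is our main result. Cut the utility axis into layers of width $\delta$, so that each item has a layer and an offset within that layer. A program can scan many consecutive layers in parallel, in order of offset, if it remembers the layer of each item. It can also stop and record the exact utilities in a pair of layers, at a cost of about $\log n$ bits for each item there. Stopping once every $\log n$ layers gives size $(O(\log n))^n$.

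We show that this trade-off cannot be avoided. A chain of ties can carry an offset unchanged across many layers. One offset can thereby control the layers of a whole group of items, and ties between groups can read the result one bit at a time. In this way, pairwise comparisons on $n$ items simulate the stable set problem on any bounded-degree graph with $\Omega(n\log\log n)$ vertices. We then apply a recent lower bound for stable sets, due to Pelleriti and Pokutta [16].

**Does the scale matter?** Suppose the utility scale is only $R$ JNDs long, as with star ratings. For $R$ above an absolute constant, the optimal size for System 1 is $\min\{R,\log n\}^{\Theta(n)}$. It grows with the length of the scale and then saturates (Section 5). For System 2, a scale of three JNDs already forces size $n^{\Omega(n)}$ (Section 6).

## 2 Related work

**Characterizing choice models.** Fiorini [11] proved Falmagne's theorem by viewing a RUM as a flow in the lattice of subsets. Formulations for testing RUMs remain under active study [3]. Parametric threshold models, such as the $\delta$-MNL [14], are particular System 1 populations.

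**Order polytopes.** On pairs, the System 1 probabilities form the *semiorder polytope*, whose facets are only partly known [8]. The work closest to ours is that of Davis-Stober et al. [7]. They give flow formulations of size $2^{\Theta(n)}$ for the linear order, weak order, and interval order polytopes, and show that this growth is optimal. For semiorders they obtain an upper bound of $2^{O(n\log n)}$ and a lower bound of $(3/2)^{\lfloor n/2\rfloor}$, and leave the optimal size open. Our LP for RUMs-with-Ties is a direct use of their weak order network.

**Lower bounds for programs.** The study of LP size with auxiliary variables goes back to Yannakakis [17]. Göös, Jain, and Watson [12] proved a bound of $2^{\Omega(r/\log r)}$ for stable sets in bounded-degree graphs on $r$ vertices. Pelleriti and Pokutta [16], building on Kothari and Lin [13], obtained $2^{\Omega(r)}$, also for SDPs and approximations. We need this sharp form, since our reduction gains a factor of only $\log\log n$.

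**Placing items on a line.** Scanning positions by their offsets comes from exact algorithms for bandwidth, due to Feige and Kilian (see [10]) and Cygan and Pilipczuk [6]. We combine it with Baker's shifting argument [1]. Packing many Boolean variables into one object, with a coloring to avoid conflicts, is an idea used in lower bounds for graph embedding [5].

## 3 Preliminaries

Logarithms are in base two, and $[\mathcal E]$ is the indicator of a statement $\mathcal E$. For an integer $n$, we write $[n]=\{1,\dots,n\}$. We assume throughout that $n$ is large.

**Order relations.** A *user* has utilities $U_1,\dots,U_n$ and a threshold $\delta>0$. Item $i$ *beats* item $j$ if $U_i>U_j+\delta$, and two items *tie* if neither beats the other. This relation is the user's *semiorder*. Let $N^+(i)$ be the set of items that $i$ beats, and $N^-(i)$ the set of items that beat $i$. For a positive integer $R$, the user has *span* $R$ if all her utilities lie in $[0,R\delta)$. A *bucket order* is an ordered partition of $[n]$.

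**Discrete choice.** Given a slate $S\subseteq[n]$, a user returns a winner in $S$ or the symbol $\perp$. The *table* of a population lists the probabilities $D_S(i)$ that $i$ wins $S$, for $i\in S$ and $2\le|S|\le k$. A single user has a $0/1$ table, and the tables of populations form the convex hull of these. We abbreviate
$$x_{ij}=D_{\{i,j\}}(i),\qquad \tau_{ij}=1-x_{ij}-x_{ji}.$$

### 3.1 Three user models

**Definition 1** ([4]).

- In *System 1*, $i$ wins $S$ if $S\setminus\{i\}\subseteq N^+(i)$.
- In *System 2*, $i$ wins $S$ if it is the unique item of $S$ with the largest *score* $|N^+(i)\cap S|-|N^-(i)\cap S|$.
- In a *RUM-with-Ties*, each user holds a bucket order, and $i$ wins $S$ if all other items of $S$ are in lower buckets.

We denote the polytopes of tables by $P^1_{n,k}$, $P^2_{n,k}$, and $P^{B}_{n,k}$, respectively. A third subscript $R$ restricts the users to span $R$.

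Scores are nondecreasing in utility. Comparing them recovers exactly the preferences that can be inferred from the semiorder on $S$ [4, Theorem 4]. On pairs, Systems 1 and 2 agree, and $P^1_{n,2}=P^2_{n,2}$ is the semiorder polytope.

As in [4, Definition 2], our System 2 user reasons only about the slate she is shown. The equivalence with RUMs-with-Ties stated in [4, Theorem 2] needs the inference to be made on all of $[n]$ instead. Indeed, if $U=(2,1,0)$ and $\delta=3/2$, then $\{1,2\}$ and $\{2,3\}$ are ties while $\{1,3\}$ has a winner, and no bucket order behaves in this way. We therefore treat the two models separately.

### 3.2 Descriptions

The *size* of an LP is its number of inequalities. The size of an SDP is the order of its matrix inequality. Equations are free. An LP is an SDP of the same size, so we prove upper bounds for LPs and lower bounds for SDPs.

**Definition 2.** A program *$\epsilon$-describes* a polytope $P$ if some affine image $Q$ of its feasible region contains $P$, and every point of $Q$ is within $\ell_\infty$-distance $\epsilon$ of $P$. When $\epsilon=0$ we say that it *describes* $P$. The least size of an LP describing $P$ is the *extension complexity* of $P$.

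Error $\epsilon$ in each entry is a weaker requirement than total variation error $\epsilon$ on each slate. So our lower bounds also hold for the distance used in [4].

Our upper bounds use a standard fact. The unit source-to-sink flows in an acyclic network are exactly the convex combinations of source-to-sink paths, and they form an LP with one inequality per arc. Suppose each arc carries a vector, and the sums of these vectors along paths are exactly the tables of single users. Then the flow LP describes the tables of populations.

### 3.3 Encoding stable sets

For a set $W$ of vertices in a graph, let $\alpha(W)$ be the largest size of a stable subset of $W$. The following is [16, Main Theorem 4], with approximation factor $2$.

**Theorem 2** ([16]). *There are constants $c>0$ and $\Delta\ge1$ such that, for every large $r$, some graph $G_r$ with $r$ vertices and maximum degree at most $\Delta$ has the following property. Suppose an SDP has a feasible point $p_I$ for each stable set $I$, and an affine function $L_W$ for each vertex set $W$. Suppose that $L_W(p_I)=|I\cap W|$ for all $I,W$, and that $L_W\le2\alpha(W)$ on the whole feasible region. Then the SDP has size at least $e^{cr}$.*

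We fix $c$ and $\Delta$ for the rest of the paper.

A *form* is an affine function $F$ of the table with integer coefficients. Its *norm* $\|F\|$ is the sum of the absolute values of its coefficients, including the constant term. On a single user, $F$ is an integer of absolute value at most $\|F\|$.

**Definition 3.** An *$L$-encoding* of a graph in a class of users consists of a form $b_v$ of norm at most $L$ for each vertex $v$, such that:

1. for every user, $b_v\le1$ for all $v$, and $\{v:b_v=1\}$ is stable;
2. for every stable set $I$, some user has $b_v=[v\in I]$ for all $v$.

**Lemma 1.** *Suppose $G_r$ has an $L$-encoding in a class of users, and $\epsilon L(\Delta+1)\le1$. Then every SDP that $\epsilon$-describes the convex hull of their tables has size at least $e^{cr}$.*

*Proof.* Let $L_W$ be $\sum_{v\in W}b_v$, composed with the affine map onto $Q$. Let $p_I$ be a preimage of the table given by property 2, so that $L_W(p_I)=|I\cap W|$.

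By property 1 and integrality, $\sum_{v\in W}b_v\le\alpha(W)$ on every user, and hence on the convex hull. On $Q$, the sum is therefore at most $\alpha(W)+\epsilon L|W|$. This is at most $2\alpha(W)$, since $\alpha(W)\ge|W|/(\Delta+1)$. Now apply Theorem 2. ∎

To build encodings we use *tests*. A test is a form that is nonnegative on every user, and a user *passes* it if its value is zero. A sum of tests is a test, passed by those who pass every summand. We need two further operations on a test $\theta$ and a form $F$.

- **Refining.** Suppose $F\ge0$ on all users who pass $\theta$. Then $(\|F\|+1)\theta+F$ is a test, passed exactly when $\theta=F=0$.
- **Guarding.** The form $F-\|F\|\theta$ equals $F$ on users who pass $\theta$, and is at most $0$ on all others.

Both statements hold because $\theta\ge1$ whenever $\theta$ is failed.

## 4 Describing RUMs-with-Ties

We start with the simplest row of Theorem 1, which illustrates both of our methods.

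**Theorem 3.** *An LP of size $3^n-2^n$ describes $P^B_{n,k}$. If $\epsilon\le1/(3(\Delta+1)^2)$, then every SDP that $\epsilon$-describes $P^B_{n,k}$ has size $2^{\Omega(n)}$.*

*Proof.* Following [7], take the subsets of $[n]$ as nodes, with an arc $(X,X')$ whenever $X\subsetneq X'$. The paths from $\varnothing$ to $[n]$ are the bucket orders, with the buckets $X'\setminus X$ listed from the bottom. Item $i$ wins $S$ if and only if the unique arc with $i\in X'\setminus X$ has $S\setminus\{i\}\subseteq X$. So a table comes from a RUM-with-Ties if and only if some unit flow $\Phi$ satisfies
$$D_S(i)=\sum_{(X,X'):\ S\setminus\{i\}\subseteq X,\ i\in X'\setminus X}\Phi(X,X')\qquad\text{for all }S,i.$$

For the lower bound, let the items be the vertices of $G_{n-1}$ and one more item $z$. Put
$$b_v=\tau_{vz}-\sum_{v'\sim v}\tau_{vv'},$$
where $\sim$ denotes adjacency. Two items that tie with $z$ tie with each other, which gives property 1. For property 2, put $I\cup\{z\}$ in one bucket and every other item in a bucket of its own. The norms are at most $3(\Delta+1)$, so Lemma 1 applies. ∎

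## 5 Describing System 1

In this section we prove matching upper and lower bounds for System 1, for every span.

### 5.1 Linear program

We first make the utilities integral.

**Lemma 2.** *The semiorders of users of span $R$ are exactly those given by integer utilities $V\in\{0,\dots,Rn-1\}^n$ with threshold $n$. Every semiorder on $[n]$ arises with $R=2n$.*

*Proof.* Scale so that $\delta=1$. Let $a_i=\lfloor U_i\rfloor$, and let $f_i\in\{0,\dots,n-1\}$ be the number of distinct fractional parts smaller than that of $U_i$. Then $i$ beats $j$ if and only if either $a_i\ge a_j+2$, or $a_i=a_j+1$ and $f_i>f_j$. With $V_i=na_i+f_i$, this is the condition $V_i>V_j+n$. Conversely, every vector $V$ as in the statement is itself a user of span $R$.

For an arbitrary user, translate the $a_i$ so that the smallest is $0$, and shrink to $2$ every larger gap between consecutive values. This preserves the condition above and leaves all $a_i\le2n-2$. ∎

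Call a function of the semiorder *local* if it can be written as $\sum_j\varphi_j(N^+(j),N^-(j))$ for some functions $\varphi_j$. Every entry of a System 1 table is local.

**Theorem 4.** *There is a constant $C$ with the following property. For any list of local functions, the convex hull of their value vectors over users of span $R$ is described by an LP of size at most $(C\min\{R,\log n\})^n$. In particular, this holds for $P^1_{n,k,R}$, and $P^1_{n,k}$ is described by an LP of size at most $(C\log n)^n$.*

*Proof.* By Lemma 2 we may assume $R\le2n$ and work with $V\in\{0,\dots,H-1\}^n$, where $H=Rn$. Such a vector is equivalent to the increasing family of sets
$$X_t=\{i:V_i<t\},\qquad t\in\mathbb Z,$$
with the *boundary conditions* $X_t=\varnothing$ for $t\le0$ and $X_t=[n]$ for $t\ge H$.

If $j\in X_{t+1}\setminus X_t$, then $N^+(j)=X_{t-n}$ and $N^-(j)=[n]\setminus X_{t+n+1}$. So a local function equals
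$$\sum_{t=0}^{H-1}\ \sum_{j\in X_{t+1}\setminus X_t}\varphi_j\big(X_{t-n},\,[n]\setminus X_{t+n+1}\big).\tag{1}$$
The $t$-th term depends only on the sets indexed by the *window* $\{t-n,\,t,\,t+1,\,t+n+1\}$.

*Bags.* Let $h=\lceil\log n\rceil\ge3$, and fix a shift $s\in\{0,\dots,h-1\}$. Put $t_b=(bh-s)n$ for $0\le b\le J$, where $J$ is the first index with $t_J\ge H$. We call $[t_b,t_{b+1}]$ the $b$-th *block*, and $\Gamma_b=\{t\in\mathbb Z:|t-t_b|\le n\}$ the $b$-th *seam*. For $0\le b<J$ and $0\le f<n$, define the *bag*
$$T_{b,f}=\Gamma_b\cup\Gamma_{b+1}\cup\{t\in[t_b,t_{b+1}]:\ t\equiv0,\ f,\text{ or }f+1\pmod n\}.$$
Order the bags lexicographically. They have two properties.

First, the window of every $t\in[0,H)$ is contained in a bag. Take $b$ with $t_b\le t<t_{b+1}$ and $f=t\bmod n$. Each point of the window is congruent to $f$ or $f+1$, and lies in the block or in one of its two seams.

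Second, the bags containing any given integer are consecutive. A point of $\Gamma_b$ lies in exactly the bags of blocks $b-1$ and $b$. A point outside the seams belongs to at most one block. If it is divisible by $n$, it lies in every bag of that block. If it has residue $f\ne0$, it lies in just the bags $f-1$ and $f$ of that block.

*The network.* A *snapshot* on a set $T$ of integers is an increasing family $(X_t)_{t\in T}$ that satisfies the boundary conditions. An item is *inside* the seam $\Gamma_b$ if it belongs to $X_{t_b+n}\setminus X_{t_b-n}$. A snapshot on a bag is *light* if at most $2n/h$ items are inside each of the bag's two seams.

Between any two consecutive bags, place one node for each snapshot on their intersection. Place the source before the first bag and the sink after the last. Each light snapshot on a bag is an arc, joining its restrictions on the two sides of that bag. Discard isolated nodes. Assign each $t\in[0,H)$ to one bag containing its window, and let the arcs of that bag carry the $t$-th term of (1), for each function in the list. Finally, join the $h$ networks for the different shifts in parallel.

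*Correctness.* By the second property, the snapshots along a path agree on every $X_t$. By the first, $X_t\subseteq X_{t+1}$ for all $0\le t<H$. So each path defines a vector $V\in\{0,\dots,H-1\}^n$, and the sum along the path is the value vector of $V$.

Conversely, fix $V$. Item $i$ is inside a seam only if $\lfloor V_i/n\rfloor+s\equiv0$ or $-1\pmod h$, which holds for two of the $h$ shifts. For some shift, at most $2n/h$ items are therefore inside seams. All snapshots of $V$ are then light, and they form a path.

*Size.* A snapshot on a bag is determined by giving, for each item $i$, the first $t$ in the bag with $i\in X_t$, if there is one. For an item inside one of the two seams there are at most $4n$ possibilities. For any other item, one of the following holds:

- $t$ is the first point of one of the two seams;
- $t$ is a point of the bag in $(0,H)$, outside the seams;
- $t$ is the first point of the bag that is at least $H$;
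- there is no such $t$.

This gives at most $3\min\{h,R\}+4$ possibilities. Hence a bag has at most
$$2^n\,(4n)^{4n/h}\,(3\min\{h,R\}+4)^n\le2^{9n}(3\min\{h,R\}+4)^n$$
light snapshots. There are polynomially many bags in all. ∎

The networks of Theorems 3 and 4 can be built in time polynomial in the stated size bounds. Minimizing total variation error over flows is an LP, and decomposing an optimal flow into paths gives a population. This yields the following answer to the fitting problem of [4].

**Corollary 1.** *Given outcome distributions on any family of slates, a population minimizing the sum of the total variation errors can be found in time $2^{O(n)}$ for RUMs-with-Ties, and $(\log n)^{O(n)}$ for System 1, times a polynomial in the input length.*

### 5.2 Lower bound

Next we show that Theorem 4 is optimal, using only slates of size two. We read $1/0$ and $\log(1/0)$ as $\infty$.

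**Theorem 5.** *There is a constant $\mu_0$ with the following property. If $\mu=\min\{R,\log n,\log(1/\epsilon)\}\ge\mu_0$, then every SDP that $\epsilon$-describes $P^1_{n,k,R}$ has size $\mu^{\Omega(n)}$.*

The proof has three steps. We first force groups of items to move together. We then arrange for ties between groups to compute products of bits. Finally, we pack a graph into these groups.

**Registers.** Fix a set $[m]$ of *sites*. A *register* $\rho$ consists of a nonempty set $Y_\rho$ of *states*, a set of *tokens*, and a map $\sigma_e:Y_\rho\to[m]$ for each of its tokens $e$. We think of $\sigma_e(y)$ as the site of $e$ in state $y$. The maps are arbitrary, and different registers have disjoint sets of tokens.

**Lemma 3.** *Consider $g$ registers, each with at most $A$ states and at most $E$ tokens. There is a set of at most*
$$2A(2m+3)+1+g(2m+1+E)$$
*items, which includes the tokens, and a test $\theta_\rho$ of norm $(A+m+E)^{O(1)}$ for each register, such that the following hold.*

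*(a) A user who passes $\theta_\rho$ determines a state $y_\rho\in Y_\rho$. For each $y\in Y_\rho$, a form of norm $2$ equals $[y_\rho=y]$ on all such users.*

*(b) If a user passes $\theta_\rho$ and $\theta_{\rho'}$, with $\rho\ne\rho'$, then a token $e$ of $\rho$ ties with a token $e'$ of $\rho'$ if and only if $\sigma_e(y_\rho)=\sigma_{e'}(y_{\rho'})$.*

*(c) Every choice of states for the registers is realized by a user of span $2m+4$ who passes all the tests.*

*All the tests and forms involve only slates of size two.*

*Proof.* Identify each $Y_\rho$ with a subset of $\{0,\dots,A-1\}$. Let $K=2A$ and $T=(2m+3)K$.

*The ruler.* Introduce items $z_0,\dots,z_T$, shared by all registers. The *ruler test* is
$$\sum_{a-b>K}(1-x_{z_az_b})+\sum_{a\ne b,\ a-b\le K}x_{z_az_b}.$$
It is passed if and only if $z_a$ beats $z_b$ exactly when $a-b>K$. Consider a user who passes it.

Her utilities for $z_0,\dots,z_T$ are strictly increasing. Indeed, if $a\ge K$, then $z_{a+1}$ beats $z_{a-K}$ and $z_a$ does not. If $a<K$, then $z_{a+K+1}$ beats $z_a$ but not $z_{a+1}$.

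For any other item $i$ and any $K<p<T$, let
$$\pi_{i,p}=x_{i,z_{p-K-1}}-x_{i,z_{p-K}}.$$
Since $x_{i,z_a}$ is nonincreasing in $a$, each $\pi_{i,p}$ is $0$ or $1$, and at most one of them is $1$. If $\pi_{i,p}=1$, we say that $i$ has *position* $p$. In that case
$$U_{z_{p-1}}<U_i<U_{z_{p+1}}.$$
The first inequality holds because $i$ beats $z_{p-K-1}$ and $z_{p-1}$ does not. The second holds because $z_{p+1}$ beats $z_{p-K}$ and $i$ does not.

Suppose $i$ and $i'$ have positions $p$ and $p'$. If $p-p'\ge K+2$, then $U_{i'}<U_{z_{p'+1}}\le U_{z_{p-K-1}}$, so $i$ beats $i'$. If $p-p'\le K-1$, then $U_{i'}>U_{z_{p'-1}}\ge U_{z_{p-K}}$, so $i$ does not beat $i'$. As $K$ is even, for even positions we obtain
$$|p-p'|<K\ \Longrightarrow\ \tau_{ii'}=1,\qquad\quad|p-p'|>K\ \Longrightarrow\ \tau_{ii'}=0.\tag{2}$$
We make no claim when $|p-p'|=K$.

*The test of a register.* Give the register $\rho$ its own *chain* of items $c_2,\dots,c_{2m+2}$. Assign the following lists of positions to its chain items and tokens:
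$$\Lambda(c_\ell)=\{\ell K+2y:y\in Y_\rho\},\qquad\Lambda(e)=\{(2\sigma_e(y)+1)K+2y:y\in Y_\rho\}.$$
All these positions are even and lie strictly between $K$ and $T$. We obtain $\theta_\rho$ by refining the ruler test four times.

1. Refine by $\sum_i\big(1-\sum_{p\in\Lambda(i)}\pi_{i,p}\big)$, where $i$ ranges over the chain items and tokens of $\rho$. Now each of these has a position in its list. Write the position of $c_\ell$ as $\ell K+2y_\ell$.

2. Refine by $\sum_{\ell=2}^{2m+1}(1-\tau_{c_\ell c_{\ell+1}})$. Now consecutive chain items tie, so (2) gives $y_2\ge y_3\ge\dots\ge y_{2m+2}$.

3. Refine by $y_2-y_{2m+2}$, expressed as a form through $y_\ell=\sum_y y\,\pi_{c_\ell,\ell K+2y}$. It is nonnegative by step 2. Now all the $y_\ell$ are equal. We define $y_\rho$ to be their common value.

4. Refine by $\sum_e\big(3-\sum_\ell\tau_{ec_\ell}\big)$, where $e$ ranges over the tokens of $\rho$. The chain positions are now spaced exactly $K$ apart. By (2), a token ties with at most three chain items, so this form is nonnegative. Moreover, a token can tie with three only if it has the same position as the middle one.

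After step 4, the position of each token $e$ is congruent to $2y_\rho$ modulo $K$. By its list, this position is
$$(2\sigma_e(y_\rho)+1)K+2y_\rho.$$
The ruler test and the four forms have norms polynomial in $A+m+E$, and hence so does $\theta_\rho$.

For (a), use the form $\pi_{c_2,2K+2y}$. For (b), tokens at the same site have positions at most $K-2$ apart, and tokens at different sites have positions at least $2K-(K-2)=K+2$ apart. So (2) applies in both cases.

For (c), let $\delta=K$ and $U_{z_a}=a$, and give each remaining item its intended position as its utility. Two items then tie exactly when their utilities differ by at most $K$. The ruler test and steps 1–3 are passed. So is step 4, since $3\le2\sigma_e(y_\rho)+1\le2m+1$. All utilities lie in $[0,T]\subseteq[0,(2m+4)\delta)$. ∎

**Multiplying bits with ties.** A tie reveals only whether two tokens share a site. To store a $w$-bit word at a site, we therefore let the word be determined by *which* token stands there. The next lemma does this with only four tokens per site.

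**Lemma 4.** *Let $q=2^w\ge4$ and $s=q^2/4$. There are maps $\phi_1,\dots,\phi_s:\mathbb F_q^2\to\mathbb F_q$ with the following property. For all $\omega_1,\dots,\omega_s\in\mathbb F_q$, there are distinct $e_1,\dots,e_s\in\mathbb F_q^2$ such that $\phi_j(e_j)=\omega_j$ for every $j$.*

*Proof.* Choose $s$ distinct pairs $(\kappa_j,\lambda_j)\in\mathbb F_q^2$, and set $\phi_j(\xi,\eta)=\eta-\kappa_j\xi^2-\lambda_j\xi$. The sets $\phi_j^{-1}(\omega_j)$ are graphs of distinct polynomials of degree at most two. So each has $q$ points, and any two share at most two points.

Take any $t\ge1$ of these sets, and let $d(e)$ be the number of them that contain $e$. Then $\sum_ed(e)=tq$ and $\sum_ed(e)^2\le tq+2t(t-1)$. By the Cauchy–Schwarz inequality, their union has at least
$$\frac{tq^2}{q+2t-2}\ge t$$
points, where we used $t\le q^2/4$. Hall's theorem gives distinct representatives. ∎

We identify $\mathbb F_q$ with $\{0,1\}^w$. As sites we take the $M=s^2$ *cells* of an $s\times s$ grid, together with two parking sites. A state $y$ assigns a word $y(a,j)\in\mathbb F_q$ to each cell $(a,j)$. A *pool* is a set of $q^2$ tokens indexed by $\mathbb F_q^2$. We use two kinds of registers.

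- A *row register* has one pool for each row $a$. In state $y$, this pool places one token $e$ on each cell $(a,j)$, chosen so that $\phi_j(e)=y(a,j)$. Its other tokens go to the first parking site.
- A *column register* has one pool for each column $j$. In state $y$, this pool places one token $e$ on each cell $(a,j)$, chosen so that $\phi_a(e)=y(a,j)$. Its other tokens go to the second parking site.

Lemma 4 provides such placements, and we fix one for each state. The state set of a register may be any nonempty set of assignments. The parameters of Lemma 3 are then
$$M=2^{4w}/16,\qquad m=M+2,\qquad E=4M,\qquad A=2^{wM}.$$

Suppose a user passes the tests of a row register $\rho$ and a column register $\rho'$. Pool $a$ of $\rho$ and pool $j$ of $\rho'$ have only the site $(a,j)$ in common, and each has exactly one token there. By Lemma 3(b), for any bit indices $\beta,\beta'\in[w]$,
$$y_\rho(a,j)_\beta\cdot y_{\rho'}(a,j)_{\beta'}=\sum_{e\in\text{pool }a\text{ of }\rho}\ \ \sum_{e'\in\text{pool }j\text{ of }\rho'}\phi_j(e)_\beta\;\phi_a(e')_{\beta'}\;\tau_{ee'}.\tag{3}$$
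Here bits are read as the integers $0$ and $1$. Thus a register stores $wM$ bits using $O(M)$ items of its own. Moreover, the product of any row bit and any column bit at the same cell is a form, and requires no further items.

**Packing a graph.** We store the vertices in row registers and check the edges in column registers.

**Lemma 5.** *Let $w\ge2$ be even, and let $M$ and $A$ be as above. Every graph with $r$ vertices and maximum degree at most $\Delta$ has an $A^{O(1)}$-encoding in the System 1 users of span $2M+8$. The encoding uses only slates of size two, and at most*
$$55\Delta r/w+O(M^2+MA)$$
*items.*

*Proof.* Give each vertex a *home* cell, with at most $r'=\lceil r/M\rceil$ vertices per cell. Create $\lceil r'/w\rceil$ row registers, with all states allowed. Give each vertex $v$ its own bit $p_v$ in one of them, located at the home of $v$.

Group the edges by the unordered pair of homes of their endpoints; the two homes may coincide. Split each group into *bundles* of $w/2$ edges, with at most one smaller bundle per group. A cell is touched by at most $\Delta r'$ edges, which lie in at most $M$ groups. So it is touched by at most $d=2\Delta r'/w+M$ bundles. Each bundle touches at most two cells. We can therefore color the bundles greedily with at most $2d$ colors, so that bundles of the same color touch disjoint sets of cells.

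Create one column register per color. For each edge $vv'$, reserve two bits in the register of its color: a bit $p_{v,v'}$ at the home of $v$, and a bit $p_{v',v}$ at the home of $v'$. All these bits can be distinct, since each cell of a register serves at most one bundle, and a bundle needs at most $w$ bits. The states of the register are the assignments in which none of its edges has both bits equal to $1$.

Apply Lemma 3. There are at most $(4\Delta+1)r'/w+2M+1$ registers, each using at most $6M+5\le11M$ items. Adding the ruler gives the stated count.

By Lemma 3(a) and (3), there is a form $F_v$ that equals
$$p_v-\sum_{v'\sim v}\big(p_v-p_v\,p_{v,v'}\big)$$
on every user who passes the tests of the at most $\Delta+1$ registers holding these bits. Let $b_v$ be $F_v$ guarded by the sum of those tests. Its norm is $A^{O(1)}$.

On every user, $b_v\le1$. If $b_v=1$, then those tests are passed and $p_{v,v'}=1$ for every neighbor $v'$. So if two adjacent vertices both had value $1$, the register of their edge would be in a state with both bits equal to $1$. There is no such state, which proves property 1.

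For a stable set $I$, set $p_v=p_{v,v'}=[v\in I]$, and set all unused bits to $0$. These states are allowed. Lemma 3(c) gives a user of span $2m+4=2M+8$ with $b_v=[v\in I]$ for all $v$, which proves property 2. ∎

*Proof of Theorem 5.* Let $w$ be the largest even integer with $2^{6w}\le\mu$. Then $w=\Theta(\log\mu)$, $M\le\mu^{2/3}$, and $\log A=wM\le\mu^{5/6}$. If $\mu_0$ is large enough, the quantities in Lemma 5 satisfy the following:

- the span $2M+8$ is at most $\mu\le R$;
- the norm $L=A^{O(1)}$ satisfies $L(\Delta+1)\le2^\mu\le1/\epsilon$;
- the term $O(M^2+MA)$ is at most $2^\mu/2\le n/2$.

Take $r=\lfloor nw/(110\Delta)\rfloor$. Lemma 5 encodes $G_r$ on at most $n$ items. Any unused items can be given utility $0$ in property 2, and they do not occur in the forms. By Lemma 1, the size is at least $e^{cr}=\mu^{\Omega(n)}$. ∎

Taking $R=2n$, $k=2$, and $\epsilon=0$ in Theorems 4 and 5 closes the gap left in [7].

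**Corollary 2.** *The semiorder polytope on $n$ items has extension complexity $2^{\Theta(n\log\log n)}$. The smallest SDP describing it also has size $2^{\Theta(n\log\log n)}$.*

## 6 System 1 vs System 2

The two systems have the same users and differ only in how a winner is declared. We show that their descriptions have the same order of size on slates of three items, and separate on slates of four.

### 6.1 Slates of size three

**Lemma 6.** *On slates of at most three items, every entry of a System 2 table is local.*

*Proof.* On pairs the two systems agree. For a single user and a triple, we claim that
$$D_{\{i,j,\ell\}}(i)=x_{ij}+x_{i\ell}-x_{ij}x_{i\ell}-x_{ij}x_{\ell j}-x_{i\ell}x_{j\ell}+x_{ij}x_{j\ell}+x_{i\ell}x_{\ell j}.$$
Both sides vanish if $i$ beats neither of the other items. Otherwise, write $>$ for "beats." Up to exchanging $j$ and $\ell$, the semiorder on the triple is one of
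$$\{i>\ell\},\quad\{i>j,\ i>\ell\},\quad\{i>\ell,\ j>\ell\},\quad i>j>\ell,\quad j>i>\ell.$$
In these cases both sides equal $1,1,0,1,0$, respectively.

The two factors of each product share an item. So each term is determined by the sets $N^+$ and $N^-$ of a single item. ∎

### 6.2 Slates of size four

When two nearly equal items head a slate, any one lower item may break their tie. With two lower items, the outcome is a disjunction of two such events. This lets us multiply bits directly, and store $\Omega(\log n)$ of them in each item.

**Theorem 6.** *There is a constant $\mu_1$ with the following property. If $k\ge4$, $R\ge3$, and $\mu=\min\{n,1/\epsilon\}\ge\mu_1$, then every SDP that $\epsilon$-describes $P^2_{n,k,R}$ has size $\mu^{\Omega(n)}$.*

*Proof.* Let $A=2^w$, with $w$ chosen below, and let $g=\lfloor n/4\rfloor$. We use items $z_0,\dots,z_{2A}$ and $o_1,\dots,o_{2A}$, together with $g$ *left* items and $g$ *right* items. Consider the following requirements. Each is a test, obtained by summing terms of the form $x_{ij}$ or $1-x_{ij}$.

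- The *common test*: $z_a$ beats $o_b$ exactly when $a\ge b$, and $z_{2A}$ does not beat $z_0$.
- The test of a left item $i$: $z_A$ beats $i$, and $z_0$ does not.
- The test of a right item $j$: $z_{2A}$ beats $j$, and $z_A$ does not.

Suppose a user passes the common test and the tests of a left item $i$ and a right item $j$. The utilities of the $z_a$ are strictly increasing, since $z_a$ beats $o_a$ and $z_{a-1}$ does not. As $z_{2A}$ does not beat $z_0$, all the $z_a$ tie with one another. As $z_{2A}$ beats both $i$ and $j$, these two have lower utility than $z_0$.

Let $y_i$ be the least $a$ such that $z_a$ beats $i$, and define $y_j$ likewise. Then $1\le y_i\le A<y_j\le2A$.

Take $0\le a\le A\le b\le2A$ with $a<b$, and consider the slate $S=\{z_a,z_b,i,j\}$. Its two items of highest utility are $z_b$ and $z_a$. The score of each of these is the number of items in $\{i,j\}$ that it beats. Hence $z_b$ wins if and only if $y_i$ or $y_j$ lies in $(a,b]$. By inclusion–exclusion, the form
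$$B_{a,b}=(x_{z_bi}-x_{z_ai})+(x_{z_bj}-x_{z_aj})-D_S(z_b)$$
indicates that both lie in $(a,b]$. Since $y_i<y_j$, this says that
$$B_{a,b}=[y_i>a]\,[y_j\le b].$$
The identity also holds for $a=b=A$ if we set $B_{A,A}=0$. Therefore, for $1\le a\le A<b\le2A$,
$$[y_i=a]\,[y_j=b]=B_{a-1,b}-B_{a,b}-B_{a-1,b-1}+B_{a,b-1}.\tag{4}$$
Regard $y_i-1$ and $y_j-A-1$ as $w$-bit words. By (4), the product of a bit of $i$ and a bit of $j$ agrees, on these users, with a form of norm $O(A^2)$.

Let $r=gw$. Give each vertex $v$ of $G_r$ its own bit $p_v$ in a left item and its own bit $p'_v$ in a right item. Let $b_v$ be the form representing
$$p_vp'_v-\sum_{v'\sim v}p_vp'_{v'},$$
guarded by the sum of the common test and the tests of the items involved. Its norm is $O(A^4)$.

On every user, $b_v\le1$. If $b_v=1$, then $p'_v=1$ and $p'_{v'}=0$ for every neighbor $v'$. This proves property 1.

For a stable set $I$, choose the words so that $p_v=p'_v=[v\in I]$. Set
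$$\delta=2A,\qquad U_{z_a}=a+2A+\tfrac12,\qquad U_{o_b}=b,$$
and give each left or right item $i$ the utility $y_i$. Any unused items get utility $0$. This user has span $3$, passes all the tests, and has the chosen words. This proves property 2.

Finally, take $w=\lfloor(\log\mu)/5\rfloor$. If $\mu_1$ is large enough, the $4A+1+2g$ items fit in $[n]$, and the norm $L=O(A^4)$ satisfies $L(\Delta+1)\le\mu\le1/\epsilon$. By Lemma 1, the size is at least $e^{cgw}=\mu^{\Omega(n)}$. ∎

*Proof of Theorem 1.* The first row is Theorem 3. For the other two rows take $R=2n$, which is no restriction by Lemma 2, and note that $1/\epsilon\ge n^\gamma$. The second row then follows from Theorems 4 and 5.

For System 2 with $k\le3$, the upper bound follows from Lemma 6 and Theorem 4. The lower bound follows from Theorem 5, after projecting the table onto the pairs. For $k\ge4$, the lower bound is Theorem 6. The upper bound is the LP with one nonnegative variable per semiorder; by Lemma 2 there are at most $(2n^2)^n$ of these. ∎
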